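# The Exact Worst Case of the Shortest Augmenting Path Method

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Edmonds and Karp proved that augmenting along paths with fewest arcs gives a maximum flow in an $n$-node network after at most $\frac14(n^3-n)$ augmentations. This paper determines the true worst case for every $n\ge2$. It is
$$\frac{n^3+3n^2-10n+24}{24}\quad(n\text{ even}),\qquad \frac{n^3+3n^2-13n+33}{24}\quad(n\text{ odd}).$$
The upper bound holds for all real capacities and all ways of breaking ties. It is attained on an acyclic network with integer capacities by ordinary breadth-first labeling, with the nodes suitably ordered.

We also find the exact worst case when opposite arcs are augmented separately, as in the original method of Ford and Fulkerson. For networks with at most $m\le n^2/4$ arcs, the worst case is shown to be $\frac12mn-\frac23m^{3/2}+O(n^2)$. In both results the worst case is taken over all ways of breaking ties.

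Next we give two lower bounds that hold however ties are broken. If nonnegative weights, with positive sum on opposite pairs, are assigned to the ordered pairs of nodes before the network is chosen, then augmentation along minimum-weight paths can be forced to take $\Omega(n^3)$ steps. Also, the Edmonds–Karp bound of $O(n^4D)$ augmentations for minimum-cost flow with integer costs at most $D$ has the right order for $1\le D\le 2^{n/10}$.

The shortest path rule is due to Dinic [3] and to Edmonds and Karp [5]. Zadeh [9] showed that the order $n^3$ can occur, and later [10] that tie-breaking does not remove it; see also Galil [7]. Our examples use his idea of repeatedly filling and emptying a bipartite graph. The coefficient usually quoted for his example is $1/27$. We did not have the text of [9] at hand, and recall that it also discusses sharper constants, possibly including the leading coefficient $1/12$ of our Theorem 2. We know of no earlier determination of the exact values.

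**KEY WORDS AND PHRASES:** maximum flow, shortest augmenting paths, minimum-cost flow, worst-case examples

## 1. Paths With Fewest Arcs

### 1.1. The Method and Its Worst Case

A *network* has $n$ nodes, including a source $s$ and a sink $t$. The other nodes are *inner*. There is at most one arc from any node to any other, and capacities are positive reals. Given a flow $f$, the *residual capacity* of an ordered pair is
$$r(u,v)=c(u,v)-f(u,v)+f(v,u),$$
where terms belonging to absent arcs are zero. The pairs with $r(u,v)>0$ are the arcs of the *residual network*.

An *augmenting path* is a simple directed path from $s$ to $t$ in the residual network. An *augmentation* sends along it an amount equal to its least residual capacity. An arc at which this minimum occurs is a *bottleneck*. This is the convention of [5].

A *run* starts from the zero flow and augments along paths with fewest arcs until the flow is maximum. The lengths of the paths in a run never decrease [5, Proposition 3].

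Suppose the nodes are linearly ordered, and breadth-first search labels the neighbors of each scanned node in that order. The search then finds the lexicographically first shortest path. We call the resulting run the *ordered run*.

Define
$$e(2)=1,\qquad e(3)=2,\qquad e(n)=e(n-2)+\lfloor n^2/4\rfloor-1. \tag{1}$$
The solution of (1) is the expression in the abstract. Its first values are $1,2,4,7,12,18,27,37,51$.

**THEOREM 1.** *Let $n\ge2$. No run on an $n$-node network has more than $e(n)$ augmentations. There is an acyclic $n$-node network with integer capacities, and an order of its nodes, for which the ordered run has exactly $e(n)$ augmentations.*

Thus the bound of [5] can be improved asymptotically by a factor of six, and by no more. The two halves of the theorem are proved in Sections 1.2 and 1.3.

### 1.2. An Upper Bound

For $n\le3$ there are only $e(n)$ possible paths, and none can be used twice. Assume $n\ge4$ and fix a run. We describe the run by assigning levels to the nodes for every possible path length, including lengths that the run skips.

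**LEMMA 1.** *There are integer functions $\ell_2,\ldots,\ell_{n-1}$ on the nodes such that*

(i) *$\ell_d(s)=0$, $\ell_d(t)=d$, and $\ell_d$ maps the inner nodes onto $\{1,\ldots,d-1\}$;*

(ii) *$\ell_{d+1}(v)-\ell_d(v)\in\{0,1\}$ for every node $v$;*

(iii) *$\ell_d$ rises by one along each arc of each path of length $d$ in the run.*

Two inner nodes *part* at step $d$ if their levels agree under $\ell_d$ and differ under $\ell_{d+1}$. They *meet* at step $d$ if the opposite happens. Let $T_d$ be the number of pairs that part or meet at step $d$, and let $S$ be the total number of partings.

All inner nodes share a level under $\ell_2$, and no two do under $\ell_{n-1}$. Each pair therefore parts once more than it meets, so
$$2S=\binom{n-2}{2}+\sum_{d=2}^{n-2}T_d. \tag{2}$$

**LEMMA 2.** *The run has at most $S+n-1$ augmentations.*

**LEMMA 3.** *Let $3\le d\le n-2$ and $K=n-d$. Then either*
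$$T_{d-1}+T_d\le\lfloor K(K+2)/2\rfloor,$$
*or $K$ is odd and $T_{d-1}\le\frac14(K+1)^2+1$.*

We first deduce the upper bound from these lemmas. Put $R(0)=0$, $R(1)=1$, and
$$R(K)=R(K-2)+\lfloor K(K+2)/2\rfloor.$$
Induction on $j$ gives
$$R(2j-1)-R(2j-2)=j^2. \tag{3}$$

For $0\le K\le n-4$, let $U(K)$ be the sum of the last $K$ terms of $T_2,\ldots,T_{n-2}$. We claim that
$$U(K)\le R(K)+(K\bmod 2).$$
Clearly $U(0)=0$. Also $U(1)=1$, since exactly one pair shares a level under $\ell_{n-2}$ and none does under $\ell_{n-1}$. For $K\ge2$, apply Lemma 3. In its first case, the claim follows from the claim for $K-2$. In its second case, it follows from (3) and the claim for the even number $K-1$.

Since $T_2\le\lfloor(n-2)^2/4\rfloor$, equation (2) now gives $2S\le Z(n)+1$, where
$$Z(n)=\binom{n-2}{2}+\lfloor (n-2)^2/4\rfloor+R(n-4).$$
We have $Z(n)=2(e(n)-n+1)$. Indeed, the two sides agree for $n=4,5$, and each increases by $\lfloor n^2/2\rfloor-6$ in passing from $n-2$ to $n$. As $S$ is an integer,
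$$S\le e(n)-n+1. \tag{4}$$
Lemma 2 completes the proof of the upper bound. ‖

**PROOF OF LEMMA 1.** As in Goldberg and Tarjan [8], with the direction reversed, call $\ell$ *valid* for a residual network if $\ell(v)\le\ell(u)+1$ on every arc $(u,v)$. Let $d^*$ be the greatest path length in the run, or $0$ if the run is empty. For $2\le d\le d^*$, let $N_d$ be the residual network just before the first augmentation of length at least $d$. Let $\delta_d$ denote distance from $s$ in $N_d$.

Condition (i) determines $\ell_2$. If $d^*\ge2$, then $\ell_2$ is valid for $N_2$, which does not contain $(s,t)$.

Suppose $\ell_d$ satisfies (i) and is valid for $N_d$. An augmenting path of length $d$ must then rise one level on each arc. Augmenting along it creates only descending arcs, so validity persists. This proves (iii), and shows that $\ell_d$ is valid for $N_{d+1}$ when $d<d^*$. In that case put
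$$\ell_{d+1}=\min(\ell_d+1,\ \delta_{d+1}).$$
This is a minimum of two valid functions, so it is valid for $N_{d+1}$. Validity of $\ell_d$ gives $\ell_d\le\delta_{d+1}$, and (ii) follows. The new levels of $s$ and $t$ are $0$ and $d+1$, and the inner levels lie between $1$ and $d$. Each of these occurs, since an augmenting path in $N_{d+1}$ cannot skip a level on its way up.

Finally, if $\max(d^*,2)\le d<n-1$, some level contains two inner nodes. Obtain $\ell_{d+1}$ by raising one of them, together with all nodes on higher levels. ‖

**PROOF OF LEMMA 2.** Form a directed multigraph $\Gamma$ on the nodes. For each of the $2n-3$ pairs containing $s$ or $t$, include one edge, directed out of $s$ or into $t$.

For each inner pair, include one edge for each maximal interval of values of $d$ on which the two levels differ. There are $S$ such edges in all. By (ii), the same node is the lower one throughout an interval. Direct the edge from that node to the other.

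By (iii), each path of the run corresponds to a directed path in $\Gamma$: for an inner pair, use the edge whose interval contains the length of the path. During an interval the pair is never traversed in the opposite direction. For pairs containing $s$ or $t$, this is true throughout the run. Hence an edge of $\Gamma$ that has been a bottleneck is never used again.

Each path thus has an edge lying on no later path, so the incidence vectors of the paths are linearly independent. They satisfy the conservation equations at the $n-2$ inner nodes. These equations are independent, because the edge $(s,v)$ occurs only in the equation for $v$. The number of paths is therefore at most $(2n-3+S)-(n-2)$. ‖

Lemma 3 needs some preparation. Let $g_1,\ldots,g_h$ be positive integers, and let $\theta\in\{0,1\}$. A *$\theta$-word over* this list is a sequence of nonnegative integers
$$(\theta,a_1,b_1,\ldots,a_h,b_h,\theta),\qquad a_i+b_i=g_i,$$
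with no two consecutive zeros. Its *value* is the sum of the products of consecutive terms. To *merge the list at $i$* is to replace $g_i,g_{i+1}$ by the single entry $g_i+g_{i+1}-1$.

**PROPOSITION 1.** *Let $h\ge3$.*

(a) *Given a $0$-word, there is some $i$ such that the list merged at $i$ has a $0$-word of at least the same value.*

(b) *Given a $1$-word, the list merged at $1$ has a $1$-word of at least the same value. So does the list merged at $h-1$.*

**PROOF.** Write $(p,a,b,a',b',q)$ for the terms $a_i,b_i,a_{i+1},b_{i+1}$ together with their two neighbors. We replace these six terms in one of two ways.

| | Replacement | Increase in value |
|---|---|---|
| I | $(p,\ a+a'-1,\ b+b',\ q)$ | $(a-1)b'+p(a'-1)+b(q-1)$ |
| II | $(p,\ a+a',\ b+b'-1,\ q)$ | $a(b'-1)+(p-1)a'+(b-1)q$ |

(a) If $a_2=0$, take $i=1$. Otherwise, if $a_3=0$, take $i=2$. In either case $a'=0$, so $b,b'\ge1$, and we use II. In the remaining case $a_1,a_2,a_3\ge1$, and we use I with $i=1$.

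(b) By symmetry take $i=1$, so that $p=1$. If $b,b'\ge1$, use II. If $b=0$, then $a,a'\ge1$, and we use I. If $b\ge1$ and $b'=0$, then $a',q\ge1$, and we again use I.

In every case the increase is nonnegative. The term from which $1$ was subtracted remains positive, except possibly in the last case, where both its neighbors are positive. Thus no consecutive zeros arise. ‖

**PROPOSITION 2.** *Consider a list $X,Y$ with two entries, and let $\Delta=|X-Y|$. A $0$-word over it has value at most $XY-1+\frac14(\Delta-1)^2$. A $1$-word over it has value at most $XY+\max\{1,\frac14(\Delta+1)^2\}$.*

**PROOF.** Write the word as $(\theta,a,X-a,Y-b,b,\theta)$, and put $u=|a-b|$. Its value is
$$XY+(a-b)(X-Y)-u^2-ab+\theta(a+b).$$
If $\theta=0$, then $a,b\ge1$, so $ab\ge u+1$. The value is then at most $XY-1+u(\Delta-1-u)$.

If $\theta=1$, use $a+b-ab\le\max(u,1)$. The value is at most $XY+1$ when $u=0$, and at most $XY+u(\Delta+1-u)$ otherwise. Maximizing over $u$ gives both bounds. ‖

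**PROOF OF LEMMA 3.** Let $g_1,\ldots,g_h$ be the sizes of the inner levels of $\ell_d$, so that $h=d-1\ge2$.

Divide level $i$ into the $a_i$ nodes that stay at step $d$ and the $b_i$ nodes that rise. There are $\sum a_ib_i$ partings and $\sum b_ia_{i+1}$ meetings. All levels of $\ell_d$ and $\ell_{d+1}$ are nonempty, so $T_d$ is the value of a $0$-word over $g_1,\ldots,g_h$.

Now divide level $i$ instead into the $a_i$ nodes that rose at step $d-1$ and the $b_i$ nodes that stayed. Here $a_1=b_h=0$, and $b_i+a_{i+1}$ is the size of level $i$ of $\ell_{d-1}$. Hence $T_{d-1}$ is the value of a $1$-word over the same list.

Apply Proposition 1(a) to the $0$-word until two entries $X,Y$ remain. Merging preserves $\sum(g_i-1)$, so $X+Y=K+1$. The entry $X$ comes from an initial segment of the list, and $Y$ from the rest. The same two entries can therefore be reached by merging only at the ends, and Proposition 1(b) carries the $1$-word to them. Thus Proposition 2 bounds both $T_d$ and $T_{d-1}$, with the same $X$ and $Y$.

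If $\Delta\ge1$, then
$$T_{d-1}+T_d\le 2XY-1+\tfrac12(\Delta^2+1)=\tfrac12K(K+2).$$
If $\Delta=0$, then $K$ is odd and $T_{d-1}\le\frac14(K+1)^2+1$. ‖

### 1.3. An Extremal Network

To attain the bound we use a bipartite graph that initially contains every inner node. Each time its flow is reversed, it gives up one node to a path growing from $s$ and one to a path growing from $t$.

Write $n=2k+2$ or $n=2k+3$. For $0\le j\le k$ take nodes $x_j,y_j$ of *rank* $j$, with $x_0=s$ and $y_0=t$. Give $x_j$ the color $j\bmod2$, and give $y_j$ the other color. If $n$ is odd, add a node $z$ of rank $k+1$ with the color of $y_k$. Order the nodes by decreasing rank, arbitrarily within a rank.

Let $C_j$ be the set of nodes of rank greater than $j$. Let $A_j$ consist of those colored like $y_j$, and $B_j$ of those colored like $x_j$. The sizes of $A_j$ and $B_j$ differ by at most one. For $j<k$, the last node of $A_j$ is $x_{j+1}$, the last node of $B_j$ is $y_{j+1}$, and
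$$A_{j+1}=B_j\setminus\{y_{j+1}\},\qquad B_{j+1}=A_j\setminus\{x_{j+1}\}.$$

Each unordered pair of nodes will carry one arc. We define its capacity $w$ by downward induction on the smaller rank $j$. Suppose $w$ is known within $C_j$. For $a\in A_j$ and $b\in B_j$ put
$$\lambda_j(a,b)=\begin{cases}1,&a=x_{j+1}\text{ or }b=y_{j+1},\\ w(a,b),&\text{otherwise.}\end{cases}$$
Write $\lambda_j(a)=\sum_b\lambda_j(a,b)$ and $\lambda_j(b)=\sum_a\lambda_j(a,b)$, and put
$$F_j=\sum_{i=j}^k\Big(|C_i|+\sum_{a\in A_i}\lambda_i(a)\Big).$$
Let $\epsilon_0=0$, and $\epsilon_j=1$ for $j\ge1$. For $a\in A_j$ and $b\in B_j$ set
$$w(x_j,y_j)=w(x_j,b)=w(a,y_j)=1,$$
$$w(x_j,a)=\epsilon_j+1+\lambda_j(a),\qquad w(b,y_j)=\epsilon_j+1+\lambda_j(b). \tag{5}$$
There are two exceptions to (5): for $j<k$, set $w(x_j,x_{j+1})=w(y_{j+1},y_j)=F_j+2$.

Arcs at $s$ leave $s$, and arcs at $t$ enter $t$. Arcs between inner nodes of different colors go from $A_0$ to $B_0$. Arcs between nodes of the same color are directed as $(x_j,b)$ or $(a,y_j)$, with $b\in B_j$ and $a\in A_j$.

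The network is acyclic. To see this, list $s,A_0,B_0,t$ in turn. Within each of $A_0$ and $B_0$, list the $x$'s by increasing rank, then $z$ if present, then the $y$'s by decreasing rank.

The ordered run first saturates $(s,t)$. We divide the remainder into stages $0,\ldots,k$.

**LEMMA 4.** *Stage $j$ has $|C_j|+|A_j||B_j|$ augmentations. At its start the following hold.*

(i) *For $i<j$, residual arcs leaving $x_i$ go only to $x_{i+1}$ or to $x$'s of smaller rank. Residual arcs entering $y_i$ come only from $y_{i+1}$ or from $y$'s of smaller rank.*

(ii) *For $i\le\min(j,k-1)$, both $r(x_i,x_{i+1})$ and $r(y_{i+1},y_i)$ exceed $F_j$.*

(iii) *$r(x_j,y_j)=0$. For $a\in A_j$ and $b\in B_j$, we have $r(x_j,b)=r(a,y_j)=1$. Apart from the pairs in (ii), $r(x_j,a)=1+\lambda_j(a)$ and $r(b,y_j)=1+\lambda_j(b)$.*

(iv) *$r(a,b)=w(a,b)$ for $a\in A_j$ and $b\in B_j$. Arcs between nodes of the same color in $C_j$ carry no flow.*

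**PROOF.** The conditions hold for $j=0$. Assume them for $j$. By (i), every augmenting path begins $x_0,\ldots,x_j$ and ends $y_j,\ldots,y_0$. We describe only its middle part. By (ii), the ends will not limit any of the amounts below.

The shortest middle parts are $x_j,v,y_j$ for $v\in C_j$. Each is used once and carries one unit. Afterward, $x_j$ has no residual arc to $B_j$, and $y_j$ has none from $A_j$. If $j=k$, then $B_j$ is empty and the run ends.

If $j<k$, the shortest middle parts are now $x_j,a,b,y_j$ with $a\in A_j$ and $b\in B_j$. We claim that the pairs $(a,b)$ are taken once each, in lexicographic order, with amounts $\lambda_j(a,b)$. Suppose this is true of all pairs before $(a,b)$. Each of the three arcs then has residual capacity at least $\lambda_j(a,b)$. Equality holds

- on $(x_j,a)$, if $b=y_{j+1}$ and $a\ne x_{j+1}$, since this is the last pair containing $a$;
- on $(b,y_j)$, if $a=x_{j+1}$ and $b\ne y_{j+1}$, since this is the last pair containing $b$;
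- on $(a,b)$ in all other cases.

The saturated arc stays saturated for the rest of the stage. Hence the next pair gives the lexicographically first shortest path, and the claim follows.

At the end of the stage, the only residual arc from $x_j$ to $C_j$ is $(x_j,x_{j+1})$, and the only one from $C_j$ to $y_j$ is $(y_{j+1},y_j)$. This gives (i) for $j+1$. The stage has sent $F_j-F_{j+1}$ units. Each pair $(x_{j+1},b)$ or $(a,y_{j+1})$ has carried exactly one unit, which gives (ii) and (iii). All other pairs $(a,b)$ are saturated, so that $r(b,a)=w(a,b)$. No arc within a color class of $C_j$ has been used, and (iv) follows. ‖

Since $|C_j|=n-2-2j$, stage $j$ has $\lfloor(n-2j)^2/4\rfloor-1$ augmentations. Adding the first augmentation and comparing with (1), we obtain $e(n)$. This completes the proof of Theorem 1. ‖

### 1.4. The Ford–Fulkerson Augmentation

In the original method [6], a path passing from $u$ to $v$ either increases $f(u,v)$ or decreases $f(v,u)$, but does not do both. When both arcs are present, this can nearly double the worst case.

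**THEOREM 2.** *With this convention, the greatest number of augmentations in a run on $n\ge2$ nodes, over all networks and all choices among shortest paths, is*
$$2e(n)-1-\binom{n-1}{2}.$$

**PROOF.** The cases $n\le3$ are as before. For $n\ge4$, Lemmas 1 and 3 and inequality (4) are unchanged.

In the proof of Lemma 2, give each interval of an inner pair, other than its first, two edges of $\Gamma$. One stands for increasing the flow on the ascending arc, and the other for decreasing the flow on the opposite arc. A first interval needs only one edge, because the opposite arc has no flow yet. The same is true of pairs containing $s$ or $t$. We have added $S-\binom{n-2}{2}$ edges, so there are at most $2S+n-1-\binom{n-2}{2}$ augmentations. Now (4) gives the upper bound.

For the lower bound, modify the network of Section 1.3. Lower the capacity of each arc $(a,b)\in A_0\times B_0$ by $\frac12$, and add $(b,a)$ with capacity $\frac12$. In (5) for $j=0$, replace each $\lambda_0(a,b)$ by $\lambda_0(a,b)-\frac12$. Stage $0$ uses the same paths as before, and leaves the same residual capacities within $C_0$.

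At the start of stage $j\ge1$, each pair $(a,b)\in A_j\times B_j$ has $r(b,a)=0$. It therefore offers two ways from $a$ to $b$, with room $\frac12$ and $w(a,b)-\frac12$. Use them in that order. The augmentation of amount $\lambda_j(a,b)\ge1$ splits into two, after which at most one way from $a$ to $b$ remains. The run is otherwise unchanged.

The number of augmentations increases by $\sum_{j\ge1}|A_j||B_j|$. This equals $e(n)-1-\binom{n-1}{2}$, because
$$\sum_{j\ge0}|C_j|+|A_0||B_0|=\lfloor(n-1)^2/4\rfloor+\lfloor(n-2)^2/4\rfloor=\binom{n-1}{2}.\qquad ‖$$

### 1.5. Networks With Fewer Arcs

We return to the convention of Section 1.1. For a network with $m$ arcs, the argument of [5] gives the bound $\frac12m(n+1)$. The next result shows that this is asymptotically exact when $m/n\to\infty$ and $m/n^2\to0$. It also gives the correction for denser networks.

**THEOREM 3.** *Uniformly for $m\le n^2/4$, the greatest number of augmentations in a run on a network with $n$ nodes and at most $m$ arcs is*
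$$\tfrac12mn-\tfrac23m^{3/2}+O(n^2).$$

**PROOF.** Define $S'$ and $T'_d$ like $S$ and $T_d$, but count only pairs joined by an arc. Distinct augmentations have distinct bottleneck edges in $\Gamma$, so there are at most $S'+2n-3$ augmentations. The proof of Lemma 3 gives $T_d\le\frac14(X+Y)^2=\frac14(n-d+1)^2$, and this bound also holds for $d=2$. As in (2),
$$2S'\le m+\sum_d\min\{m,\tfrac14(n-d+1)^2\}=mn-\tfrac43m^{3/2}+O(n^2).$$
This proves the upper bound.

For the lower bound, repeat the construction of Section 1.3 on $2k+2$ nodes. Omit the arcs between nodes of the same color, and omit the summand $1$ in (5). Call the result $N^\circ$. The proof of Lemma 4 applies with the two-arc middle parts absent. It gives a run of $1+\sum_{i=1}^k i^2$ augmentations.

Write $A=A_0$ and $B=B_0$. Let $W$ be the total capacity of the $k^2$ arcs from $A$ to $B$, and let $w(v)$ be the total capacity of those incident with $v$. For an even $L\ge2$, add the following.

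- Two chains $u_1,\ldots,u_{L+1},x_0$ and $y_0,v_{L+1},\ldots,v_1$, with capacities too large to be reached. The new source is $u_1$ and the new sink is $v_1$.
- Nodes $\alpha,\alpha',\beta,\beta'$. For $a\in A$, add arcs $(\alpha,a)$ and $(a,\alpha')$ of capacity $Lw(a)/2$. For $b\in B$, add arcs $(\beta,b)$ and $(b,\beta')$ of capacity $Lw(b)/2$.
- For $1\le i\le L$, two *connectors* of capacity $W$. They are $(u_i,\alpha)$ and $(\beta',v_i)$ for odd $i$, and $(u_i,\beta)$ and $(\alpha',v_i)$ for even $i$.

In round $i$, for each $(a,b)\in A\times B$, augment along the path with middle part
$$u_i,\alpha,a,b,\beta',v_i\quad(i\text{ odd}),\qquad u_i,\beta,b,a,\alpha',v_i\quad(i\text{ even}).$$
The amount is $w(a,b)$, and the whole path has length $2i+3$. To see that it is shortest for odd $i$, assign these levels:

| Nodes | Level |
|---|---|
| $u_h$ | $\min(h-1,\,i)$ |
| $\alpha$ | $i$ |
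| $A,\ \beta,\ x_0$ | $i+1$ |
| $B,\ \alpha',\ y_0$ | $i+2$ |
| $\beta'$ | $i+3$ |
| $v_h$ | $\max(2i+4-h,\,i+3)$ |

Every arc joins levels differing by at most one, except for connectors of earlier rounds. Those ascend and are saturated. The levels are therefore valid, and the sink has level $2i+3$. For even $i$, interchange $A,\alpha,\alpha'$ with $B,\beta,\beta'$.

After round $L$, all arcs at $\alpha,\alpha',\beta,\beta'$ are saturated, and $N^\circ$ carries no flow. An augmenting path must now traverse both chains. It cannot visit the four added nodes, since $\alpha,\beta$ can be left only toward the first chain, and $\alpha',\beta'$ can be entered only from the second. We may thus finish with the run of $N^\circ$.

This gives at least $Lk^2+k^3/3$ augmentations on $2k+2L+8$ nodes. Choose $k=\lfloor\sqrt{m-3n}\rfloor-6$, and take the largest even $L$ with $2k+2L+8\le n$. (If this gives no positive $k$, then $m=O(n)$ and the lower bound is trivial.) Add isolated nodes to make $n$.

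There are $k^2+6k+4L+3\le m$ arcs. Since $k^2=m-O(n)$ and $L=n/2-k-O(1)$, the count is as required. ‖

The examples of Section 1 use particular choices among shortest paths. We leave open the leading constant when the most favorable choice is always made.

## 2. Paths of Minimum Weight or Cost

### 2.1. Fixed Weights

At the end of their Section 1.2, Edmonds and Karp allow the number of arcs in a path to be replaced by its total weight. Weights computed from the network have since proved useful; see Bernstein, Blikstad, Saranurak, and Tu [1]. We show that nonnegative weights fixed in advance cannot lower the order $n^3$. The proof fits a network of Zadeh's type into an arbitrary weighting.

**THEOREM 4.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $n$. Let $\omega$ be a nonnegative function on the ordered pairs of $n$ given nodes, including $s$ and $t$, with $\omega(u,v)+\omega(v,u)>0$. Then there is an acyclic network on these nodes, with integer capacities and maximum flow value at least $cn^3$, on which every sequence of minimum-weight augmentations from the zero flow sends exactly one unit at each step.*

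**PROOF.** Put $\nu=n-2$. Sort the inner pairs by $\omega(u,v)+\omega(v,u)$. Call the top $\lceil\nu^2/200\rceil$ pairs *heavy* and the others *light*. Let $\mu>0$ be the least sum belonging to a heavy pair. A light pair has weight at most $\mu$ in both directions. A heavy pair has weight at least $\mu/2$ in some direction.

On average a node lies in about $\nu/100$ heavy pairs. We can therefore choose inner nodes $p,q$, each lying in at most $\nu/20$. A maximal matching of heavy pairs has at least $\nu/400$ members. Put $L=\lfloor\nu/10^4\rfloor$, and reserve $22(L-1)$ of these members that avoid $p$ and $q$.

At least $0.89\nu$ unreserved nodes form light pairs with both $p$ and $q$. From them choose distinct nodes $u_1,\ldots,u_L,v_1,\ldots,v_L$, and two further disjoint sets $P,Q$ of at least $0.4\nu$ nodes each. The number $\kappa$ of light pairs between $P$ and $Q$ is at least $0.15\nu^2$.

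The network has the following arcs.

- An arc of capacity $1$ from $P$ to $Q$ on each of these $\kappa$ pairs.
- Arcs of large capacity from $p$ to each node of $P$, and from each node of $Q$ to $q$.
- Two disjoint chains of large capacity, one from $s$ through $u_1,\ldots,u_L$, and one through $v_L,\ldots,v_1$ to $t$. Between consecutive $u$'s, and between consecutive $v$'s, the chain traverses eleven reserved pairs in their heavier direction.
- Connectors of capacity $\kappa$. They are $(u_i,p)$ and $(q,v_i)$ for odd $i$, and $(u_i,q)$ and $(p,v_i)$ for even $i$.

This network is acyclic. Suppose the current flow is integral, the connectors with index below $i$ are saturated, and those with index above $i$ are empty. Suppose also that both connectors with index $i$ carry $\phi<\kappa$. Initially this holds with $i=1$ and $\phi=0$.

By conservation, the flow from $P$ to $Q$ is $\phi$ for odd $i$, and $\kappa-\phi$ for even $i$. Hence there is a residual path of five light arcs from $u_i$ to $v_i$. Its weight is at most $5\mu$.

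Every augmenting path follows the first chain as far as $u_i$, and follows the second chain from $v_i$. If it avoids either connector with index $i$, it must traverse a further chain segment of weight at least $11\mu/2$. A minimum-weight path therefore uses both connectors.

Between them, the path stays in $\{p,q\}\cup P\cup Q$. Indeed, an empty connector cannot be traversed backward, and from a node $v_h$ with $h>i$ one can only follow the chain to $v_i$. The path thus crosses a unit arc between $P$ and $Q$, and carries exactly one unit.

The supposition is preserved, with $i$ advancing when $\phi$ reaches $\kappa$. This continues until the flow has its maximum value $L\kappa=\Omega(n^3)$. ‖

### 2.2. Bounded Costs

Algorithm B of [5] starts from the zero flow and augments along paths of minimum cost. Among these it chooses one with fewest arcs. For integer costs between $0$ and $D$, Theorem 7 of [5] bounds the number of augmentations by $O(n^4D)$.

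That bound is the product of $O(nD)$ possible path costs and $O(n^3)$ augmentations for each cost. The two factors can be attained together, even when every cost is $0$ or $1$.

**THEOREM 5.** *There is an absolute constant $c'>0$ such that the following holds for all sufficiently large $n$ and all integers $1\le D\le2^{n/10}$. Some acyclic network with at most $n$ nodes, integer capacities, and costs in $\{0,\ldots,D\}$ forces Algorithm B to make at least $c'n^4D$ augmentations, however the remaining ties are broken.*

The proof uses a doubling construction that goes back to Zadeh [11]. Closely related forms appear in Disser and Skutella [4] and in Brunsch et al. [2]. Here it is wrapped around a hard maximum flow instance, whose acyclicity restores it exactly after each use.

Let $H$ be the network of Theorem 4 on $\lfloor n/2\rfloor$ nodes, with $\omega\equiv1$. Give its arcs cost zero. Denote its source, sink, and maximum flow value by $s_0,t_0,F$.

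Put $G_0=H$ and $\gamma_i=2^{i+1}-1$. Obtain $G_{i+1}$ from $G_i$ by adding a new source $s_{i+1}$, a new sink $t_{i+1}$, and four arcs of capacity $2^iF$:
$$(s_{i+1},s_i),\ (t_i,t_{i+1})\ \text{ of cost }0;\qquad (s_{i+1},t_i),\ (s_i,t_{i+1})\ \text{ of cost }\gamma_i.$$
Let $\tau(x)$ be the distance from $x$ to the nearest multiple of $2F$.

**LEMMA 5.** *The maximum flow value of $G_i$ is $2^iF$. The least cost $\Phi_i(x)$ of a flow of value $x$ is continuous and piecewise linear, with slopes in $[0,\gamma_i-1]$. Every least-cost flow of value $x$ sends $\tau(x)$ units through $H$.*

**PROOF.** This is clear for $i=0$. A flow of value $x$ in $G_{i+1}$ can send $y$ units through $G_i$ exactly when
$$0\le y\le\min(x,\ 2^{i+1}F-x).$$
For given $y$, its least cost is $\Phi_i(y)+\gamma_i(x-y)$. This is strictly decreasing in $y$, so a least-cost flow has $y=\min(x,2^{i+1}F-x)$. For this $y$ we have $\tau(y)=\tau(x)$.

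The slopes of $\Phi_{i+1}$ have the form $\sigma$ or $2\gamma_i-\sigma$, where $\sigma$ is a slope of $\Phi_i$. They lie in $[0,\gamma_{i+1}-1]$. ‖

**PROOF OF THEOREM 5.** Take the largest $i$ with $2^i\le nD/16$. In $G_i$, subdivide each arc of cost $\gamma_h$ into $\lceil\gamma_h/D\rceil$ arcs with integer costs at most $D$, keeping its capacity and total cost. This adds at most $2^{i+2}/D\le n/4$ nodes. Since $2i\le n/4$ for large $n$, there are at most $n$ nodes in all. Lemma 5 is unaffected.

Augmenting a least-cost flow by any feasible amount along a cheapest path gives a least-cost flow of the new value [6]. Hence the flow through $H$ equals $\tau(x)$ throughout the computation, including during an augmentation. It varies linearly during each augmentation, so the value $x$ cannot pass a multiple of $F$ without stopping there.

Consider an interval $2jF\le x\le(2j+1)F$. At its start, the flow in $H$ has value zero. Since $H$ is acyclic, that flow is identically zero.

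Each augmenting path in the interval crosses $H$ from $s_0$ to $t_0$. Its part in $H$ has fewest arcs, since a shorter part could be substituted at no cost. By Theorem 4 and integrality, each augmentation sends one unit. The interval therefore contains $F$ augmentations.

There are $2^{i-1}\ge nD/64$ such intervals, and $F=\Omega(n^3)$. ‖
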